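# Generalization Bounds for Weighted Binary Classification without a Ghost Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Ha & Samad proved Vapnik-Chervonenkis (VC) bounds for binary classifiers with zero or small empirical loss, when the false negative penalty is 0 or 1. Their proof, like the later proofs known to us, introduces a second sample and randomly exchanges its points with those of the first. We give a shorter proof that needs neither step. Multiplying out a product of $n$ factors gives a moment bound in terms of the number of loss patterns on the training set itself. Both of their theorems then follow from Markov's inequality and the Sauer-Shelah lemma, whose proof is included. The resulting bounds have smaller constants and hold for every penalty in $[0,1]$.

## 1 INTRODUCTION

This paper gives an elementary derivation of the generalization bounds of Ha & Samad (n.d.) for classification with unequal error costs.

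Let $X$ be the *input space*, let $Y=\{-1,1\}$, and let $F$ be a probability distribution on $Z=X\times Y$. The *training set* consists of $n$ independent points $z_i=(x_i,y_i)$ drawn from $F$. A *hypothesis space* is a non-empty set $H\subseteq Y^X$. Given a penalty $\rho\in[0,1]$, the *weighted loss* of $h\in H$ at $z=(x,y)$ is

$$
\ell_h(z)=\begin{cases}
0 & \text{if } h(x)=y,\\
\rho & \text{if } h(x)=-1,\ y=1 \text{ (false negative)},\\
1 & \text{if } h(x)=1,\ y=-1 \text{ (false positive)}.
\end{cases}
$$

The *expected loss* and the *empirical loss* of $h$ are

$$
L(h)=\int \ell_h\,dF,\qquad L_n(h)=\frac1n\sum_{i=1}^n\ell_h(z_i).
$$

Like Ha & Samad, we take all quantities that occur to be measurable. This is automatic for a countable class of measurable hypotheses. We write $\log$ for the base-two logarithm.

## 2 VC ANALYSIS

A set of inputs is *shattered* by $H$ if $H$ realizes all of its labelings. The *VC dimension* $d$ is the largest size of a shattered set. For $\delta\in(0,1)$, the prefix $\mathcal P_\delta$ means that, with probability at least $1-\delta$, the statement after it holds for all $h\in H$ simultaneously.

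### 2.1 THE BOUNDS OF HA AND SAMAD

We shall reprove the following two results. They extend bounds of Blumer et al. (1989) and Anthony & Shawe-Taylor (1993) from $\rho=1$ to $\rho=0$.

**Theorem 2.1 (Consistent Classifiers, $\rho=0,1$ (Ha & Samad, Theorem 3.3)).**

$$
\mathcal P_\delta:\quad L_n(h)=0\ \Rightarrow\ L(h)\le\frac2n\left(d\log\frac{2en}d+\log\frac2\delta\right).
$$

**Theorem 2.2 (Small Empirical Loss, $\rho=0,1$ (Ha & Samad, Theorem 3.5)).** *Fix $0\le\epsilon_n<\epsilon$ with*

$$
\frac{(\epsilon-\epsilon_n)^2}{\epsilon+\epsilon_n}\ge 2c,
\qquad\text{where } c=\frac1n\left(d\ln\frac{2en}d+\ln\frac4\delta\right).
$$

*Then $\mathcal P_\delta: L_n(h)\le\epsilon_n\Rightarrow L(h)\le\epsilon$. One admissible choice is $\epsilon=2\epsilon_n+4c$.*

These statements presuppose $1\le d\le 2n$, the range of the growth estimate $(2en/d)^d$ on which they rest. For $n<d\le2n$, both bounds on $L(h)$ exceed 1 and there is nothing to prove. We therefore assume $1\le d\le n$.

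### 2.2 EARLIER PROOFS

Ha & Samad use the double sampling method of Vapnik & Chervonenkis (1971). They replace $L(h)$ by the empirical loss on an independent *ghost sample*, and randomly swap points between the two samples. They finish with a counting argument for Theorem 2.1 and Hoeffding's inequality for Theorem 2.2. The replacement step needs two lower bounds on binomial tails, whose long proofs they omit. The harder one concerns the probability that a binomial variable reaches its mean, and is the subject of Greenberg & Mohri (2014). Cortes et al. (2019) give a full account of this route.

The closest work to ours, and the simplest earlier treatment we know, is that of Portier (2026). It applies to losses with values in $\{0,1\}$, and so to $\rho=0,1$. Portier replaces the binomial estimates by Jensen's inequality and applies Markov's inequality to an expected supremum. The proof keeps the ghost sample, the random swaps and a sub-Gaussian estimate. It also needs a lemma on the range in which $x\mapsto\exp\big(t(x-a)/\sqrt{x+a}\big)$ is convex, and a separate argument for zero empirical loss. That last argument already removes the leading factor 2 in Theorem 2.1.

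Exponential moments on an enlarged sample also underlie the bounds of Catoni (2004), Steinke & Zakynthinou (2020), and Hellström & Durisi (2020). The last two papers obtain linear trade-offs between empirical and expected loss of the kind in (3.5) below, including the constant $\ln2$ for consistent hypotheses.

## 3 ONE-SAMPLE VC ANALYSIS FOR WEIGHTED BINARY CLASSIFICATION

For a fixed $u\in[0,1]$, consider

$$
\prod_{i=1}^n\big(1+uL(h)-u\,\ell_h(z_i)\big).
$$

For a single hypothesis this product has mean 1. It is the capital process used to estimate a mean by betting (Waudby-Smith & Ramdas, 2024). We show that its supremum over $H$ has mean at most the expected number of loss patterns on the training set. To our knowledge this inequality is new, and it takes the place of the whole double sampling argument.

#### The Expansion Argument

Let $G$ be a non-empty family of functions $g:Z\to[0,1]$, and write $\bar g=\int g\,dF$. Let $N$ be the number of distinct vectors $(g(z_1),\dots,g(z_n))$ with $g\in G$. For $I\subseteq\{1,\dots,n\}$, put

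$$
w_I(g)=\prod_{i\in I}g(z_i)\prod_{i\notin I}\big(1-g(z_i)\big),
\qquad W_I=\sup_{g\in G}w_I(g).
$$

The weights $w_I(g)$ are non-negative, depend on $g$ only through its vector of values, and satisfy $\sum_I w_I(g)=\prod_i\big(g(z_i)+1-g(z_i)\big)=1$. Bounding each supremum by the sum over the $N$ vectors gives

$$
\sum_I W_I\le N. \tag{3.1}
$$

(This step is the usual cardinality bound on a Shtarkov sum; see Shtarkov, 1987.)

Let $E_I$ denote integration over the points $z_i$ with $i\in I$, the other points being held fixed. For each fixed $g$, expanding the product and using independence gives

$$
\prod_{i=1}^n\big(\bar g+1-g(z_i)\big)
=\sum_I \bar g^{\,|I|}\prod_{i\notin I}\big(1-g(z_i)\big)
=\sum_I E_I\,w_I(g)
\le\sum_I E_I W_I. \tag{3.2}
$$

This holds at every training set, and the right side does not involve $g$. Its expectation is $E\sum_I W_I$, which is at most $EN$ by (3.1). We have proved the following.

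**Lemma 3.1 (Product Inequality).**

$$
E\,\sup_{g\in G}\ \prod_{i=1}^n\big(1+\bar g-g(z_i)\big)\le EN.
$$

#### The Counting Argument

Now take $G=\{u\ell_h:h\in H\}$. On a given training set, the predictions of $h$ determine its losses. Hence $N\le|V|$, where $V=\{(h(x_1),\dots,h(x_n)):h\in H\}$. The size of $V$ is bounded by the lemma of Sauer (1972) and Shelah (1972). For completeness we recall the proof of Pajor (1985).

Say that $V\subseteq\{-1,1\}^n$ shatters a set $A$ of coordinates if its projection to $A$ is all of $\{-1,1\}^A$. We show by induction on $n$ that every $V$ shatters at least $|V|$ sets. This is clear for $n=0$. For $n\ge1$, split $V$ according to its last coordinate into $V_-,V_+\subseteq\{-1,1\}^{n-1}$. A set shattered by either part is shattered by $V$. If $A$ is shattered by both parts, then $V$ also shatters $A\cup\{n\}$. So $V$ shatters at least $|V_-|+|V_+|=|V|$ sets.

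In our case every shattered set has size at most $d$, and therefore

$$
N\le\sum_{k=0}^d\binom nk\le\Big(\frac nd\Big)^d\Big(1+\frac dn\Big)^n\le\Big(\frac{en}d\Big)^d.
$$

The supremum in Lemma 3.1 is non-negative. By Markov's inequality, it exceeds $(en/d)^d/\delta$ with probability at most $\delta$. With the notation

$$
\kappa=\frac1n\left(d\ln\frac{en}d+\ln\frac1\delta\right), \tag{3.3}
$$

this reads as follows.

**Lemma 3.2 (Uniform Product Bound).** *For each fixed $u\in[0,1]$,*

$$
\mathcal P_\delta:\quad\prod_{i=1}^n\big(1+uL(h)-u\,\ell_h(z_i)\big)\le e^{n\kappa}. \tag{3.4}
$$

It remains only to choose $u$.

### 3.1 CONSISTENT BINARY CLASSIFIERS

Take $u=1$. If $L_n(h)=0$, every factor in (3.4) equals $1+L(h)$, so $\ln(1+L(h))\le\kappa$. By concavity, $\ln(1+s)\ge s\ln2$ for $s\in[0,1]$. This gives the next result, which contains Theorem 2.1.

**Theorem 3.3 (Consistent Classifiers, $0\le\rho\le1$).**

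$$
\mathcal P_\delta:\quad L_n(h)=0\ \Rightarrow\ L(h)\le\min\left\{e^\kappa-1,\ \ \frac1n\left(d\log\frac{en}d+\log\frac1\delta\right)\right\}.
$$

### 3.2 BINARY CLASSIFIERS WITH SMALL EMPIRICAL LOSS

To include the endpoint $u=1$, we use the conventions $0^0=1$, $\ln 0=-\infty$ and $0\ln0=0$. Bernoulli's inequality says that $1+st\ge(1+t)^s$ for $s\in[0,1]$ and $t\ge-1$. Thus, for $p,q\in[0,1]$,

$$
1+up-uq\ \ge\ (1+up)(1-uq)\ \ge\ (1+u)^p(1-u)^q.
$$

Apply this to each factor in (3.4) and take logarithms:

$$
\mathcal P_\delta:\quad L(h)\ln(1+u)+L_n(h)\ln(1-u)\le\kappa. \tag{3.5}
$$

Fix $0\le\epsilon_n<\epsilon$ and choose $u=(\epsilon-\epsilon_n)/(\epsilon+\epsilon_n)\in(0,1]$. Suppose that the event in (3.5) occurs, and that some $h$ has $L_n(h)\le\epsilon_n$ and $L(h)>\epsilon$. Then

$$
\kappa>\epsilon\ln(1+u)+\epsilon_n\ln(1-u)
=(\epsilon+\epsilon_n)\int_0^u\frac{u-t}{1-t^2}\,dt
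\ge(\epsilon+\epsilon_n)\frac{u^2}2
=\frac{(\epsilon-\epsilon_n)^2}{2(\epsilon+\epsilon_n)}.
$$

If the last quantity is at least $\kappa$, no such $h$ can exist. This proves the main theorem.

**Theorem 3.4 (Small Empirical Loss, $0\le\rho\le1$).** *Fix $0\le\epsilon_n<\epsilon$ with*

$$
\frac{(\epsilon-\epsilon_n)^2}{\epsilon+\epsilon_n}\ge\frac2n\left(d\ln\frac{en}d+\ln\frac1\delta\right).
$$

*Then $\mathcal P_\delta: L_n(h)\le\epsilon_n\Rightarrow L(h)\le\epsilon$.*

Theorem 2.2 follows because $\kappa<c$. Its choice $\epsilon=2\epsilon_n+4c$ is admissible because then

$$
(\epsilon-\epsilon_n)^2-2c(\epsilon+\epsilon_n)=\epsilon_n^2+2c\epsilon_n+8c^2\ge0.
$$

*Remark 3.1.* For the linear form of the bound, the level $\epsilon_n$ need not be fixed in advance. Taking $u=1/2$ in (3.5) gives

$$
\mathcal P_\delta:\quad L(h)\le\frac{L_n(h)\ln2+\kappa}{\ln(3/2)}\le1.71\,L_n(h)+2.47\,\kappa.
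$$

This contains the bound $L(h)<2L_n(h)+4c$ of Anthony & Shawe-Taylor (1993), which Ha & Samad quote as their Theorem 2.3.

### 3.3 THE FALSE NEGATIVE PENALTY

Ha & Samad restrict their theorems to $\rho\in\{0,1\}$ so that $nL_n(h)$ is binomial. For intermediate penalties they obtain weaker estimates from their Lemmas 3.2 and 3.4. Our proof uses only that the loss lies in $[0,1]$ and is determined by the prediction and the data point. Intermediate penalties therefore need no further argument and have the same constants.

## 4 APPLICATIONS

Ha & Samad certify a safe operating region for a controller, using $\rho=0$, a consistent hypothesis, $d=8$ and $\delta=0.05$. With $n=34{,}000$ they bound the probability of a false positive by $0.0071$. For the same data $n\kappa<77.84$, and Theorem 3.3 gives $e^\kappa-1<0.0023$.

To guarantee a false positive probability of at most $0.05$, they require about 3,800 samples. By Theorem 3.3, $n=1{,}025$ suffices, since then $n\kappa<49.83<n\ln1.05$.

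These figures show that the shorter proof loses nothing in their application. We do not claim that they are the best available, since larger ghost samples also improve the classical constants (Catoni, 2004; Leboeuf et al., 2021).

## 5 CONCLUDING REMARKS

Both theorems of Ha & Samad follow from the expansion (3.2), at two values of $u$. Each term of the expansion involves only $n$ points, so the loss patterns are counted on $n$ points rather than $2n$. No ghost sample, random swaps, binomial tail bounds or sub-Gaussian estimates are needed. We have not tried to recover the normalized inequalities of Anthony & Shawe-Taylor (1993) and Portier (2026), which give a square-root deviation bound at all levels of empirical loss at once.

Lemma 3.1 is sharp. Let the $z_i$ be uniform on $[0,1]$, and let $G$ consist of the indicators of finite unions of intervals with rational endpoints inside $[0,p]$. If $K$ sample points fall in $[0,p]$, then $N=2^K$ almost surely, so $EN=(1+p)^n$. Members of $G$ can vanish on the sample while having mean arbitrarily close to $p$, so the supremum in the lemma also equals $(1+p)^n$. Equality thus holds for every $n$ and every $p\in(0,1]$.

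## References

Anthony, M. and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.

Catoni, O. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

Cortes, C., S. Greenberg, and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. *Annals of Mathematics and Artificial Intelligence*, 85:45–70, 2019. arXiv:1310.5796.

Greenberg, S. and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 86:91–98, 2014. arXiv:1306.1433.

Ha, V. and T. Samad. Generalization bounds for binary classification with applications to statistical verification of complex controllers. Honeywell International, n.d.

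Hellström, F. and G. Durisi. Fast-rate loss bounds via conditional information measures with applications to neural networks. arXiv:2010.11552, 2020.

Leboeuf, J.-S., F. LeBlanc, and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.

Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

Portier, F. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, version of November 27, 2026.

Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

Shelah, S. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

Shtarkov, Yu. M. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

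Steinke, T. and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *Conference on Learning Theory*, 2020.

Vapnik, V. and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

Waudby-Smith, I. and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.
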